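# An inertial hybrid method for variational inequalities and fixed point problems in which inertia compensates for vanishing relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a variant of the inertial hybrid algorithm of Zhang, Fang and Chen for finding the nearest common solution of a variational inequality and countably many fixed point problems in a Hilbert space. Its half-space step is replaced by Tseng's correction. The mappings are Lipschitz continuous and a common solution is assumed to exist. Monotonicity and nonexpansiveness may be weakened to a Minty-type condition and quasi-nonexpansiveness, together with demiclosedness. For nonincreasing relaxation parameters $\alpha_i\in(0,1]$, nondecreasing inertial parameters $\theta_i\ge0$ and a constant Mann weight, we prove strong convergence whenever

$$\sum_{i}\frac{\alpha_i^2}{\max\{1-\theta_i,0\}^2+\alpha_i(1+\theta_i)^2}=\infty .$$

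Thus inertia tending to one fast enough lowers the requirement from $\sum\alpha_i^2=\infty$ to $\sum\alpha_i=\infty$. If convergence is also required after finitely many initial parameters are dropped, the condition is necessary when $\sup\theta_i<1$ and for parameters of power type. For a small constant $\alpha$, a fixed residual is reached in $O(1/\alpha)$ iterations when $\theta_i\equiv1$, while every constant $\theta\in[0,1)$ may need order $1/\alpha^2$ iterations.

**Keywords** Inertial hybrid method · Variational inequalities · Fixed point problems · Vanishing relaxation · Strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$ and let $F:\mathbb H\to\mathbb H$. The variational inequality problem asks for a point $p\in C$ with

$$\langle F(p),y-p\rangle\ge0,\quad\forall\, y\in C. \tag{1.1}$$

We write $VI(F,C)$ for its solution set, $P_C$ for the metric projection onto $C$, and $\mathrm{Fix}(T)$ for the fixed point set of $T:C\to C$. Given mappings $T_j:C\to C$ and a point $x_0\in\mathbb H$, our aim is to compute $P_\Psi(x_0)$, where

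$$\Psi:=VI(F,C)\cap\bigcap_{j=1}^\infty\mathrm{Fix}(T_j).$$

The mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ always implies $\langle Fy,y-x\rangle\ge0$.

The mapping $T$ is *nonexpansive* if it is $1$-Lipschitz continuous. It is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$.

For a monotone and $L$-Lipschitz continuous $F$, the basic method for (1.1) is Korpelevich's extragradient method [11], which projects twice onto $C$. Censor, Gibali and Reich [5] replaced the second projection by a projection onto a half-space:

$$\begin{cases}y_i=P_C(w_i-\lambda F(w_i)),\\ H_i=\{x:\langle w_i-\lambda F(w_i)-y_i,x-y_i\rangle\le0\},\\ z_i=P_{H_i}(w_i-\lambda F(y_i)).\end{cases}\tag{1.2}$$

Here $w_i$ is the current point and $\lambda\in(0,1/L)$. Tseng [19] used the explicit correction $z_i=y_i+\lambda(F(w_i)-F(y_i))$ instead. These methods converge weakly. Strong convergence can be forced by the hybrid projection step of Haugazeau [9]; see [2, 13–15].

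Inertial versions take $w_i=x_i+\theta_i(x_i-x_{i-1})$. In the weakly convergent schemes of [4, 7], a large inertial parameter must be paid for with a small relaxation parameter. Zhang, Fang and Chen [21] removed this coupling by following (1.2) with

$$\begin{cases}t_i=(1-\alpha_i)w_i+\alpha_i[\beta_iz_i+(1-\beta_i)L_iz_i],\\ x_{i+1}=P_{C\cap A_i\cap B_i}(x_0),\end{cases}\tag{1.3}$$

where the averaged mappings $L_i$ and the half-spaces $A_i,B_i$ are recalled in Section 3. They proved that $x_i\to P_\Psi(x_0)$ if $F$ is monotone and Lipschitz continuous, the $T_j$ are nonexpansive, $\Psi\ne\emptyset$, and

$$\theta_i\ge0,\qquad\sup\theta_i<1,\qquad\inf\alpha_i>0,\qquad0<\inf\beta_i\le\sup\beta_i<1. \tag{1.4}$$

Other inertial hybrid methods appear in [1, 8, 18]. In particular, [8] admits arbitrary bounded inertial parameters, and [1] gives complexity bounds. The usual analysis treats the inertial term as a perturbation, which is harmless because $\sum\|x_{i+1}-x_i\|^2<\infty$. The same estimate allows $\inf\alpha_i>0$ to be weakened to $\sum\alpha_i^2=\infty$; compare [6, Sect. 4.3] and [17]. Such an argument cannot show that inertia is of any use.

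In this paper we show that inertia strictly enlarges the set of relaxation sequences for which the hybrid method converges. The gain appears when $\theta_i$ approaches or exceeds one, which (1.4) excludes. Our results compare with [21] as follows.

First, Theorem 3.1 replaces the bounds on $\alpha_i$ and $\theta_i$ by a joint series condition, under weaker assumptions on $F$ and $T_j$. For the new conditions we use Tseng's correction in place of the projection onto $H_i$, and we assume $\sum(\beta_{i+1}-\beta_i)^2<\infty$. For $\theta_i\equiv1$, and for the Nesterov-type choice $\theta_i=(i-1)/(i+2)$ (cf. [16]), every sequence $\alpha_i\in(0,1]$ with $\sum\alpha_i=\infty$ is allowed.

Secondly, the gain is real. On one strongly monotone problem in $\mathbb R^3$, the method fails whenever $\sup\theta_i<1$ and $\sum\alpha_i^2$ is small enough (Example 4.1). Theorem 4.1 gives necessary and sufficient conditions in three parameter regimes, where convergence is required for every tail of the parameter sequences.

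Finally, for a small constant $\alpha$ and a fixed accuracy, unit inertia reduces the worst-case number of iterations from order $\alpha^{-2}$ to $O(\alpha^{-1})$ (Theorem 3.2 and Remark 4.1).

The main new tool is Proposition 3.3. It shows that each cut inherits $\theta_i$ times the depth of the preceding cut, up to a second-order error. For $\theta_i=1$ the point $w_i$ is the reflection $2x_i-x_{i-1}$, which Malitsky [12] used to replace an extragradient step in a non-hybrid method.

Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis, and Section 4 gives the examples and the sharpness theorem.

## 2 Preliminaries

We use the following notation.

- $\to$ and $\rightharpoonup$ denote strong and weak convergence.
- $t^+:=\max\{t,0\}$.
- A mapping $G$ is *demiclosed at zero* if $u_k\rightharpoonup u$ and $Gu_k\to0$ imply $Gu=0$.

**Proposition 2.1** [3] *Let $K\subseteq\mathbb H$ be nonempty, closed and convex, and let $x\in\mathbb H$. Then $P_K$ is nonexpansive, and*

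(i) *$y=P_K(x)$ if and only if $y\in K$ and $\langle x-y,z-y\rangle\le0$ for all $z\in K$;*

(ii) *$\|P_K(x)-z\|^2\le\|x-z\|^2-\|x-P_K(x)\|^2$ for all $z\in K$.*

**Lemma 2.1** [3] *If $T:C\to C$ is quasi-nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*

**Lemma 2.2** (Minty) *If $F$ is continuous, $p\in C$, and $\langle F(y),y-p\rangle\ge0$ for all $y\in C$, then $p\in VI(F,C)$.*

This follows by taking $y=p+t(x-p)$ with $x\in C$ and letting $t\downarrow0$.

**Lemma 2.3** (Kirszbraun [10]; see [3] for Hilbert spaces) *A nonexpansive mapping from a subset of $\mathbb H$ into $\mathbb H$ has a nonexpansive extension to $\mathbb H$.*

To sequences $\alpha_i\in(0,1]$ and $\theta_i\ge0$ we attach the monotone envelopes

$$\underline\alpha_i:=\min_{j\le i}\alpha_j,\qquad\gamma_i:=\sup_{j\ge i}(1-\theta_j)^+,\qquad\Theta_i:=1+\max_{j\le i}\theta_j. \tag{2.1}$$

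If $\{\alpha_i\}$ is nonincreasing and $\{\theta_i\}$ is nondecreasing, these are $\alpha_i$, $(1-\theta_i)^+$ and $1+\theta_i$.

**Lemma 2.4** *Let $g_i,\varepsilon_i\ge0$ satisfy $\sum g_i^2<\infty$, $\sum\varepsilon_i<\infty$ and, for all large $i$,*

$$\alpha_i\le g_i-\theta_ig_{i-1}+\Theta_i^2\varepsilon_i. \tag{2.2}$$

*Then*

(i) *$\sum\underline\alpha_i^2/(\gamma_i^2+\underline\alpha_i\Theta_i^2)<\infty$;*

(ii) *if $\sum[(1-\theta_i)^+]^2<\infty$, then $\sum\alpha_i/\Theta_i^2<\infty$.*

*Proof* For $\pi_i\in[0,1]$ and $f_i\ge0$, summation by parts gives

$$\sum_{i=m}^N\pi_i(f_i-f_{i-1})\le f_N+\sum_{i=m}^{N-1}(\pi_i-\pi_{i+1})^+f_i. \tag{2.3}$$

(i) Put $f_i:=\min\{g_i,\sqrt{\underline\alpha_i}\}$ and $\varepsilon_i':=\varepsilon_i+g_i^2+\sqrt{\underline\alpha_{i-1}}-\sqrt{\underline\alpha_i}$. Then $\sum\varepsilon_i'<\infty$, and for large $i$,

$$\underline\alpha_i\le f_i-f_{i-1}+\gamma_ig_{i-1}+\Theta_i^2\varepsilon_i'. \tag{2.4}$$

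Indeed, if $f_i=g_i$, this follows from (2.2), $\theta_i\ge1-\gamma_i$ and $f_{i-1}\le g_{i-1}$. Otherwise $\underline\alpha_i\le g_i^2$ and $f_i-f_{i-1}\ge\sqrt{\underline\alpha_i}-\sqrt{\underline\alpha_{i-1}}$, and (2.4) holds again.

Let $\pi_i:=\underline\alpha_i/(\gamma_i^2+\underline\alpha_i\Theta_i^2)$. Then $\pi_i\Theta_i^2\le1$ and $(\pi_i\gamma_i)^2\le\pi_i\underline\alpha_i$, so $\pi_i\gamma_ig_{i-1}\le\frac12\pi_i\underline\alpha_i+\frac12g_{i-1}^2$. Multiplying (2.4) by $\pi_i$, we obtain

$$\tfrac12\pi_i\underline\alpha_i\le\pi_i(f_i-f_{i-1})+\tfrac12g_{i-1}^2+\varepsilon_i'. \tag{2.5}$$

Since $1/\pi_i=\gamma_i^2/\underline\alpha_i+\Theta_i^2$, the monotonicity of the envelopes gives

$$\pi_{i+1}\ge\pi_i\,\frac{\underline\alpha_{i+1}}{\underline\alpha_i}\,\frac{\Theta_i^2}{\Theta_{i+1}^2}.$$

Using $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$, and $f_i\le\sqrt{\underline\alpha_i}\le1$, we get

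$$(\pi_i-\pi_{i+1})^+f_i\le2\big(\sqrt{\underline\alpha_i}-\sqrt{\underline\alpha_{i+1}}\big)+\Theta_i^{-2}-\Theta_{i+1}^{-2}.$$

Hence the right side of (2.3) is at most $4$. Summing (2.5) yields $\sum\pi_i\underline\alpha_i<\infty$.

(ii) By (2.2),

$$\alpha_i\Theta_i^{-2}\le\Theta_i^{-2}(g_i-g_{i-1})+(1-\theta_i)^+g_{i-1}+\varepsilon_i .$$

By (2.3), the partial sums of the first term on the right are at most $2\sup g_i$. The second term is summable by the Cauchy–Schwarz inequality. □

## 3 Main results

Fix weights $l_j>0$ with $l:=\sum_jl_j<\infty$. As in [21], put

$$S_j:=T_jP_C,\qquad k_i:=\sum_{j=1}^il_j,\qquad L_i:=\sum_{j=1}^i\frac{l_j}{k_i}S_j. \tag{3.1}$$

**Algorithm 3.1** *Choose $x_0\in\mathbb H$, $\lambda\in(0,1/L)$, $\beta\in[0,1)$, and sequences $\theta_i\ge0$, $\alpha_i\in(0,1]$, $\beta_i\in[0,\beta]$. Put $x_1=P_C(x_0)$ and $i=1$.*

**Step 1.** *Put $w_1=x_1$ if $i=1$, and $w_i=x_i+\theta_i(x_i-x_{i-1})$ otherwise.*

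**Step 2.** *Put $y_i=P_C(w_i-\lambda F(w_i))$.*

**Step 3.** *Put $z_i=y_i+\lambda(F(w_i)-F(y_i))$.*

**Step 4.** *Put $t_i=(1-\alpha_i)w_i+\alpha_i[\beta_iz_i+(1-\beta_i)L_iz_i]$.*

**Step 5.** *Put $x_{i+1}=P_{A_i\cap B_i}(x_0)$, where*

$$A_i:=\{x\in\mathbb H:\langle x_i-x,x_0-x_i\rangle\ge0\},\qquad B_i:=\{x\in\mathbb H:\|t_i-x\|\le\|w_i-x\|\}.$$

*Increase $i$ by one and return to Step 1.*

**Remark 3.1** Step 5 projects onto two half-spaces and has a closed form [3, 9]. We use Tseng's correction in Step 3 because it depends on $w_i$ in a Lipschitz manner, whereas the point $z_i$ in (1.2) need not. If $C=\mathbb H$, the iteration coincides with (1.2)–(1.3).

Define

$$Y:=P_C(I-\lambda F),\qquad Z:=Y+\lambda(F-FY),\qquad U_i:=(\beta_iI+(1-\beta_i)L_i)Z .$$

The following assumptions are in force throughout this section.

$(A_1)$ $F$ is $L$-Lipschitz continuous on $\mathbb H$, $I-Y$ is demiclosed at zero, and $\langle F(y),y-p\rangle\ge0$ for all $y\in C$ and $p\in VI(F,C)$.

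$(A_2)$ Each $T_j:C\to C$ is quasi-nonexpansive and $L'$-Lipschitz continuous, with $L'\ge1$ independent of $j$, and $I-T_j$ is demiclosed at zero.

$(A_3)$ $\Psi\neq\emptyset$.

By Lemmas 2.1 and 2.2, $\Psi$ is closed and convex. We write $x^*:=P_\Psi(x_0)$ and $D:=\|x_0-x^*\|$.

**Remark 3.2** The hypotheses of [21] imply ours. Nonexpansive mappings satisfy $(A_2)$ by Lemma 2.1. If $F$ is monotone and Lipschitz continuous, only the demiclosedness in $(A_1)$ needs proof. Let $u_k\rightharpoonup u$, $v_k:=Yu_k$ and $u_k-v_k\to0$. Then $u\in C$, and for $x\in C$,

$$\lambda\langle Fx,x-v_k\rangle\ge\lambda\langle Fv_k,x-v_k\rangle\ge\langle u_k-v_k-\lambda(Fu_k-Fv_k),x-v_k\rangle\to0 .$$

Thus $u\in VI(F,C)=\mathrm{Fix}(Y)$ by Lemma 2.2. The argument of [20] verifies $(A_1)$ when $F$ is Lipschitz continuous, pseudomonotone and sequentially weakly continuous on $\mathbb H$.

**Proposition 3.1** *Let $p\in\Psi$ and $w,w'\in\mathbb H$. Put $\Lambda:=5L'+1$ and $\tau_i:=2|\beta_i-\beta_{i-1}|+2l_i/l_1$ for $i\ge2$. Then*

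(i) *$\|U_iw-p\|^2\le\|w-p\|^2-(1-\lambda^2L^2)\|w-Yw\|^2$;*

(ii) *$\|(U_iw-w)-(U_{i-1}w'-w')\|\le\Lambda\|w-w'\|+\tau_i\|w'-p\|$;*

(iii) *if $i_k\to\infty$, $u_k\rightharpoonup u$ and $U_{i_k}u_k-u_k\to0$, then $u\in\Psi$.*

*Proof* (i) This is Tseng's estimate [19]. Let $y=Yw$ and $z=Zw$. Since $w-z=(w-\lambda Fw-y)+\lambda Fy$, Proposition 2.1(i) and $(A_1)$ give $\langle w-z,y-p\rangle\ge0$. Also $\|z-y\|\le\lambda L\|w-y\|$. Hence

$$\begin{aligned}\|w-p\|^2-\|z-p\|^2&=\|w-y\|^2-\|z-y\|^2+2\langle w-z,y-p\rangle\\&\ge(1-\lambda^2L^2)\|w-y\|^2.\end{aligned}$$

Since $\|S_jz-p\|\le\|z-p\|$ for every $j$, convexity gives $\|U_iw-p\|\le\|z-p\|$.

(ii) The mappings $Y$, $Z$ and $U_i-I$ are Lipschitz continuous with constants $2$, $5$ and $\Lambda$. With $z'=Zw'$ we have

$$U_iw'-U_{i-1}w'=(\beta_i-\beta_{i-1})(z'-L_{i-1}z')+(1-\beta_i)\frac{l_i}{k_i}(S_iz'-L_{i-1}z').$$

The points $z'$, $L_{i-1}z'$ and $S_iz'$ lie within distance $\|w'-p\|$ of $p$, and (ii) follows.

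(iii) The sequence $\{u_k\}$ is bounded, so (i) gives $u_k-Yu_k\to0$. Hence $u\in VI(F,C)$. The points $v_k:=Zu_k$ satisfy $v_k-u_k\to0$ and, because $Yu_k\in C$, also $v_k-P_Cv_k\to0$. Since $\beta_i\le\beta<1$, we get $v_k-L_{i_k}v_k\to0$.

The inequality $\|S_jv-p\|\le\|v-p\|$ is equivalent to $\|v-S_jv\|^2\le2\langle v-S_jv,v-p\rangle$. Averaging it, we find for fixed $j$ and $i_k\ge j$ that

$$\frac{l_j}{l}\|v_k-S_jv_k\|^2\le2\langle v_k-L_{i_k}v_k,v_k-p\rangle\to0 .$$

Thus $P_Cv_k\rightharpoonup u$ and $(I-T_j)P_Cv_k\to0$, so $u\in\mathrm{Fix}(T_j)$. □

For $i\ge1$ put

$$n_i:=U_iw_i-w_i,\qquad d_i:=x_{i+1}-x_i,\qquad s_i:=\|d_i\|,\qquad h_i:=\langle n_i,d_i\rangle,$$

and let $d_i$, $s_i$ and $h_i$ be zero for $i\le0$. We call $\|n_i\|$ the *residual*. Then $w_i=x_i+\theta_id_{i-1}$, $t_i=w_i+\alpha_in_i$, and

$$B_i=\Big\{x:\langle n_i,x-w_i\rangle\ge\frac{\alpha_i}2\|n_i\|^2\Big\}. \tag{3.2}$$

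The next proposition lists standard properties of the hybrid step.

**Proposition 3.2** *The sequence $\{x_i\}$ is well defined, $\{\|x_i-x_0\|\}$ is nondecreasing, and*

$$\|x_i-x^*\|^2\le D^2-\|x_i-x_0\|^2,\qquad\sum_{i}s_i^2\le D^2. \tag{3.3}$$

*Proof* We have $\Psi\subseteq C\subseteq A_1$. Proposition 3.1(i) and convexity give $\Psi\subseteq B_i$. If $\Psi\subseteq A_i$, then $x_{i+1}$ exists, and $\Psi\subseteq A_{i+1}$ by Proposition 2.1(i).

Now $x_i=P_{A_i}(x_0)$. Proposition 2.1(ii) with $z=x^*$ gives the first inequality. With $z=x_{i+1}$ it gives $s_i^2\le\|x_{i+1}-x_0\|^2-\|x_i-x_0\|^2$, which proves the other claims. □

**Proposition 3.3** *For every $i\ge1$ we have $h_i\ge0$ and*

$$\frac{\alpha_i}2\|n_i\|^2\le h_i-\theta_ih_{i-1}+\theta_i\Theta_i\delta_i, \tag{3.4}$$

*where $\delta_1:=0$ and $\delta_i:=s_{i-1}[\Lambda(s_{i-1}+s_{i-2})+D\tau_i]$ for $i\ge2$. If*

$$\sum_i(\beta_{i+1}-\beta_i)^2<\infty, \tag{3.5}$$

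*then $\tau:=(\sum\tau_i^2)^{1/2}$ is finite and $\sum\delta_i\le(2\Lambda+\tau)D^2$.*

*Proof* If $x_i\in B_i$, then $x_{i+1}=x_i$ and $h_i=0$. Otherwise $x_i$ violates the inequality in (3.2) while $x_{i+1}$ satisfies it, so $h_i>0$.

Since $x_{i+1}\in B_i$ and $x_{i+1}-w_i=d_i-\theta_id_{i-1}$,

$$\frac{\alpha_i}2\|n_i\|^2\le h_i-\theta_i\langle n_i,d_{i-1}\rangle .$$

This is (3.4) for $i=1$. For $i\ge2$ we have

$$\langle n_i,d_{i-1}\rangle\ge h_{i-1}-s_{i-1}\|n_i-n_{i-1}\|.$$

Moreover $w_i-w_{i-1}=(1+\theta_i)d_{i-1}-\theta_{i-1}d_{i-2}$, and $\|w_{i-1}-x^*\|\le\Theta_iD$ by (3.3). Proposition 3.1(ii) therefore gives

$$\|n_i-n_{i-1}\|\le\Theta_i[\Lambda(s_{i-1}+s_{i-2})+D\tau_i],$$

and (3.4) follows. The last assertion follows from $\sum l_i<\infty$, (3.3) and the Cauchy–Schwarz inequality. □

**Theorem 3.1** *Let $(A_1)$–$(A_3)$ hold, and let $\underline\alpha_i,\gamma_i,\Theta_i$ be given by (2.1). The sequence generated by Algorithm 3.1 converges strongly to $P_\Psi(x_0)$ under each of the following conditions.*

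$(C_0)$ *$\{\theta_i\}$ is bounded and $\sum\alpha_i^2=\infty$.*

$(C_1)$ *(3.5) holds and*

$$\sum_{i=1}^\infty\frac{\underline\alpha_i^2}{\gamma_i^2+\underline\alpha_i\Theta_i^2}=\infty .$$

$(C_2)$ *(3.5) holds, $\sum[(1-\theta_i)^+]^2<\infty$, and $\sum\alpha_i/\Theta_i^2=\infty$.*

*Proof* Suppose that $\{x_i\}$ does not converge strongly to $x^*$. We show in three steps that all the conditions fail.

**Step 1:** There is $r>0$ such that

$$\|n_i\|^2+\theta_i^2s_{i-1}^2\ge r\quad\text{for all large } i. \tag{3.6}$$

Otherwise $n_i\to0$ and $w_i-x_i\to0$ along a subsequence. Since $\{x_i\}$ is bounded, $x_i$ and $w_i$ have a common weak limit $u$ along a further subsequence. Proposition 3.1(iii) gives $u\in\Psi$. Hence

$$\lim_i\|x_i-x_0\|\ge\|u-x_0\|\ge D,$$

and (3.3) yields $x_i\to x^*$, contrary to our supposition.

**Step 2:** $(C_0)$ fails. Since $x_{i+1}\in B_i$, (3.2) gives

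$$\alpha_i\|n_i\|\le2\|x_{i+1}-w_i\|\le2(s_i+\theta_is_{i-1}).$$

By (3.6), $r\alpha_i^2\le4(s_i+\theta_is_{i-1})^2+\theta_i^2s_{i-1}^2$ for large $i$. The right side is summable if $\{\theta_i\}$ is bounded.

**Step 3:** $(C_1)$ and $(C_2)$ fail. We may assume (3.5). Proposition 3.1(i) and (3.3) give

$$\|n_i\|\le2\|w_i-x^*\|\le2(D+\theta_is_{i-1}).$$

Put $g_i:=\min\{h_i,2Ds_i\}$. Then

$$0\le g_i\le h_i\le g_i+2\theta_is_{i-1}s_i,\qquad\sum g_i^2<\infty .$$

Combining this with (3.4) and (3.6), we obtain for large $i$

$$\frac r2\alpha_i\le g_i-\theta_ig_{i-1}+\Theta_i^2\Big(\delta_i+2s_{i-1}s_i+\frac12s_{i-1}^2\Big).$$

The expression in parentheses is summable. After division by $r/2$, Lemma 2.4(i) excludes $(C_1)$, and Lemma 2.4(ii) excludes $(C_2)$. □

**Remark 3.3** Case $(C_0)$ is the classical argument, included because it covers (1.4). It does not use Proposition 3.1(ii). It therefore also applies to the steps (1.2)–(1.3), with [21, (3.18)] in place of Tseng's estimate. The new cases are $(C_1)$ and $(C_2)$. The proofs use only that $\Psi\subseteq A_1$, so one may also start from $x_1=x_0$.

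Inequality (3.4) also gives a rate.

**Theorem 3.2** *Let $(A_1)$–$(A_3)$ and (3.5) hold, and let $\alpha_i\equiv\alpha$ and $\theta_i\equiv\theta\in[0,1]$. Then, for every $N\ge1$,*

$$\min_{1\le i\le N}\|n_i\|^2\le\frac{12D^2}{N}\left[\frac{(1-\theta+2/N)^2}{\alpha^2}+\frac{4\Lambda+2\tau}{\alpha}\right]. \tag{3.7}$$

*Proof* Let $\pi_i:=(N+1-i)^2$ and $Q:=(1-\theta)N+2$. Multiply (3.4) by $\pi_i$ and sum. Since $h_0=0$, $\pi_{N+1}=0$ and $\theta\Theta_i\le2$,

$$\frac\alpha2\sum_{i=1}^N\pi_i\|n_i\|^2\le\sum_{i=1}^N(\pi_i-\theta\pi_{i+1})h_i+N^2(4\Lambda+2\tau)D^2 .$$

We have $\pi_i-\theta\pi_{i+1}\le Q\sqrt{\pi_i}$ and $0\le h_i\le\|n_i\|s_i$. Hence

$$(\pi_i-\theta\pi_{i+1})h_i\le\frac\alpha4\pi_i\|n_i\|^2+\frac{Q^2}\alpha s_i^2 .$$

Now (3.7) follows from (3.3) and $\sum_{i=1}^N\pi_i\ge N^3/3$. □

## 4 Examples

We test the sharpness of these results on two examples, which are treated analytically. Both satisfy the assumptions of [21] on $F$ and $T_j$. Throughout this section $L$, $\lambda$ and the weights $l_j$ are fixed, and $\beta_i\equiv\beta$. Auxiliary symbols are local to each example.

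We shall use the following consequence of Proposition 2.1(i).

(P) If $x$ lies on the boundaries of both $A_i$ and $B_i$, and $x-x_0$ is a nonnegative combination of $x_i-x_0$ and $n_i$, then $x=x_{i+1}$.

**Example 4.1** *There are a half-space $C\subset\mathbb R^3$, a strongly monotone $L$-Lipschitz continuous mapping $F$, a point $x_0$ and a number $\varepsilon>0$ with the following property. Let $T_j=I$ and $0\le\theta_i<1$. Suppose that $p_{-1}=p_0=0$ and that $p_1,\dots,p_N$ satisfy*

$$p_i\ge\frac{1+\theta_i}2p_{i-1}+\alpha_i,\qquad p_{i-1}+p_{i-2}\le\varepsilon(1-\theta_i),\qquad\sum_{j=1}^Np_j^2\le\varepsilon^2 \tag{4.1}$$

*for $1\le i\le N$. Then $\|x_i-x^*\|\ge\frac12$ and $\|n_i\|\ge\varepsilon$ for $1\le i\le N$.*

*Proof* The iterates will circle an axis while staying away from the solution.

**Step 1:** The problem. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, write $\iota=\sqrt{-1}$, and let $e=(1,0)$. Put

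$$q:=\frac{\lambda L}2\in\Big(0,\frac12\Big),\qquad\phi_1:=1-\frac\iota2,\qquad\phi_2:=\frac{q^2}4+\frac{\iota q}2 .$$

Let $\phi(u)$ equal $\phi_2$ for $u\le1-2q/3$, equal $\phi_1$ for $u\ge1-q/3$, and be affine in between. Then $\phi$ is Lipschitz continuous and $\sup|1-\phi|<1$. For a sufficiently small closed disc $E\subset\mathbb C$ centred at $0$, the mapping

$$G(u,\xi):=\big(0,(1-\phi(u))P_E\xi\big)$$

is therefore a strict contraction. Hence $F:=\frac L2(I-G)$ is strongly monotone and $L$-Lipschitz continuous, and $F(0)=0$.

For $\xi\in E$ we have $\lambda F(u,\xi)=q(u,\phi(u)\xi)$. Thus, for $w=(u,\xi)$ near $e$,

$$-\lambda F(w-\lambda F(w))=Mw:=\big(-\kappa u,\,(\rho-\iota\omega)\xi\big), \tag{4.2}$$

where $\rho-\iota\omega=-q\phi_2(1-q\phi_1)$. Explicitly,

$$\kappa=q(1-q),\qquad\rho=\frac{q^4}4,\qquad\omega=\frac{q^2(1-q)}2+\frac{q^4}8 .$$

In particular $\|M\|\le\frac12$, $\kappa+\rho\le1$ and $0<\omega<1$. Put

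$$c:=\kappa/\rho>16,\qquad x_0:=(1+c,0),\qquad C:=\{(u,\xi):c(1-u)\ge R(R-\operatorname{Re}\xi)\}.$$

Then $x_1=P_C(x_0)=(1,R)$. Choose $R\in(0,\frac13)$ so small that, for every $w$ in the ball $W$ of radius $3R$ about $e$, identity (4.2) holds and both $w-\lambda F(w)$ and $w+Mw$ belong to $C$. This is possible because these two points tend to $(1-q,0)$ and $(1-\kappa,0)$ as $R\to0$.

Since $0\in C$, we have $\Psi=\{0\}$. Whenever $w_i\in W$, we have $n_i=Mw_i$ and $\|n_i\|\le1$.

**Step 2:** The tangential field. For $x=(u,\xi)\in W$, let $\Pi$ be the orthogonal projection onto $(x-x_0)^\perp$. The choice of $c$ gives

$$Mx-\rho(x-x_0)=-(\kappa+\rho)(u-1)e-(0,\iota\omega\xi).$$

The vector $(0,\iota\omega\xi)$ is orthogonal to both $e$ and $x-x_0$. Therefore

$$\|\Pi Mx\|\ge\omega|\xi|,\qquad\langle\Pi Mx,e\rangle=-(\kappa+\rho)(u-1)\|\Pi e\|^2. \tag{4.3}$$

Let $m:=\omega R/4$. Choose $\varepsilon\in(0,m^2/2]$ so small that the inequalities

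$$|u-1|\le\varepsilon^2/m^3,\qquad0\le\|x-x_0\|^2-c^2-R^2\le\varepsilon^2/m^2 \tag{4.4}$$

imply $|u-1|\le R/2$ and $R/2\le|\xi|\le2R$.

**Step 3:** Induction. Write $x_i=(u_i,\xi_i)$. We prove for $1\le i\le N$ that $w_i\in W$ and

$$h_i\le p_i,\quad s_i\le\frac{p_i}m,\quad d_i\perp x_i-x_0,\quad|u_{i+1}-1|\le|u_i-1|+\frac{p_ip_{i-1}}{m^3}. \tag{4.5}$$

Assume this for all smaller indices. Then $x_i$ satisfies (4.4), and $s_{i-1}\le m/2$. Hence $w_i\in W$. With $\Pi$ taken at $x_i$, (4.3) gives $\|\Pi n_i\|\ge m$.

By (3.2), $B_i=\{x:\langle n_i,x-x_i\rangle\ge\chi\}$, where

$$\chi:=\frac{\alpha_i}2\|n_i\|^2+\theta_i\langle n_i,d_{i-1}\rangle .$$

For $i\ge2$ we have $\|n_i-n_{i-1}\|\le s_{i-1}+s_{i-2}$. Thus, for every $i$ under consideration, (4.1) and $\varepsilon\le m^2/2$ give

$$\chi\le\alpha_i+\theta_ip_{i-1}+\frac{(p_{i-1}+p_{i-2})p_{i-1}}{m^2}\le\alpha_i+\frac{1+\theta_i}2p_{i-1}\le p_i .$$

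Put $\mu:=\chi^+/\|\Pi n_i\|^2$, so that $\mu\le p_i/m^2\le\frac12$. We claim that $d_i=\mu\Pi n_i$. This is clear if $\chi\le0$. If $\chi>0$, the point $x_i+\mu\Pi n_i$ lies on the boundaries of $A_i$ and $B_i$, and

$$x_i+\mu\Pi n_i-x_0=\Big(1-\mu\frac{\langle n_i,x_i-x_0\rangle}{\|x_i-x_0\|^2}\Big)(x_i-x_0)+\mu n_i .$$

Both coefficients are nonnegative, so (P) proves the claim.

The first three assertions in (4.5) follow. For the fourth, (4.3) gives

$$u_{i+1}-1=\big(1-\mu(\kappa+\rho)\|\Pi e\|^2\big)(u_i-1)+\mu\theta_i\langle\Pi Md_{i-1},e\rangle .$$

The first factor lies in $[0,1]$, and the last term has modulus at most $p_ip_{i-1}/m^3$. This closes the induction. Along the way we obtained $\|x_i\|\ge1-R/2\ge\frac12$ and $\|n_i\|\ge m\ge\varepsilon$. □

**Remark 4.1** For constant $\theta<1$ and $\alpha\le\varepsilon(1-\theta)^2/4$, take $p_i=2\alpha/(1-\theta)$. The residual then stays at least $\varepsilon$ for all $i\le\varepsilon^2(1-\theta)^2/(4\alpha^2)$. On the same problem with $\theta=1$, it falls below $\varepsilon$ within $O(1/\alpha)$ iterations by (3.7). This compares inertial parameters at a given $\alpha$; it does not say that a small $\alpha$ is preferable to $\alpha=1$.

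**Example 4.2** *Suppose that the sequence $\alpha_i/(1+\theta_i)^2$ is summable and nonincreasing, and that the ratio of each term to the next is bounded. Then there are a half-space $C\subset\mathbb R\times\ell^2$ and a nonexpansive mapping $T:C\to C$ with a fixed point such that, for $F=0$, $T_j=T$ and $x_0=0$, the iterates converge to a point outside $\Psi$.*

*Proof* We prescribe the orbit first and construct $T$ afterwards.

**Step 1:** The orbit. Since $\theta_1$ is not used, we set $\theta_1=0$; this preserves the hypotheses. Terms with index $0$ below are understood to vanish. Put

$$\vartheta_i:=1+\theta_i,\qquad b_i:=(1-\beta)\alpha_i,\qquad\sigma_i:=b_i/\vartheta_i^2,\qquad q_i:=(\sigma_i\sigma_{i+1})^{1/4}.$$

Choose $K\ge1$ with $\sigma_i\le K^2\sigma_{i+1}$ for all $i$. Then

$$q_{i+1}\le q_i\le1,\qquad\sigma_i/K\le q_i^2\le\sigma_i,\qquad q_{i-1}^2\le K\sigma_i. \tag{4.6}$$

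Let $\eta:=1/(10\sqrt K)$, $c_1:=400K/\eta$ and $c_{i+1}:=c_i+q_i^2/c_i$. The numbers $c_i$ increase to a finite limit $c_\infty$. With $\{e_i\}$ the standard basis of $\ell^2$, define

$$x_i:=(c_i,q_ie_i),\qquad i\ge1.$$

Then $\langle x_i,x_{i+1}-x_i\rangle=0$, so $x_{i+1}$ lies on the boundary of $A_i$. The corresponding inertial points are $w_i=(u_i,v_i)$, where

$$u_i=c_i+\theta_i\frac{q_{i-1}^2}{c_{i-1}},\qquad v_i=\vartheta_iq_ie_i-\theta_iq_{i-1}e_{i-1}.$$

By (4.6),

$$|c_{i+1}-u_i|\le Kb_i/c_1=b_i\eta/400. \tag{4.7}$$

**Step 2:** The normals of the cuts. Let $M_i:=b_i\eta^2/(\vartheta_iq_i^2)$. By (4.6), $M_i\ge\eta^2$ and $M_i^2q_i^2\le b_i\eta^2/100$.

For $\mu\in[\frac15,\frac35]$, define $\mu'$ by $M_i(\mu c_{i+1}-\mu'c_i)=\eta$. Then

$$|\mu'-\mu|\le c_1^{-2}+(\eta c_1)^{-1}\le\tfrac1{200}.$$

The vector $r:=M_i(\mu x_{i+1}-\mu'x_i)$ has the form $(\eta,g)$, where

$$g=M_i(\mu q_{i+1}e_{i+1}-\mu'q_ie_i),\qquad\|g\|^2\le b_i\eta^2/100. \tag{4.8}$$

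We have

$$\frac{\langle r,x_{i+1}-w_i\rangle}{b_i\eta^2}=\mu'+\mu\frac{q_{i+1}^2}{\vartheta_iq_i^2}+\frac{c_{i+1}-u_i}{b_i\eta}.$$

By (4.7), this is less than $0.41$ at $\mu=\frac15$ and greater than $0.59$ at $\mu=\frac35$. On the other hand, $\|r\|^2/(2\eta^2)$ always lies in $[0.5,0.505]$. By continuity there is $\mu_i\in[\frac15,\frac35]$, with associated $\mu_i'$ and $r_i=(\eta,g_i)$, such that

$$\langle r_i,x_{i+1}-w_i\rangle=\frac{b_i}2\|r_i\|^2. \tag{4.9}$$

**Step 3:** The mapping. We have $\langle g_i,v_i\rangle=-\mu_i'b_i\eta^2$, so (4.8) gives $\|v_i+g_i\|\le\|v_i\|$.

Let $j>i$. Then $\langle g_j,v_i\rangle=0$, and $\langle g_i,v_j\rangle\ge0$ unless $j=i+2$. In that case the identity $q_{i+1}^2/q_i^2=\sqrt{\sigma_{i+2}/\sigma_i}$ gives

$$\langle g_i,v_{i+2}\rangle=-M_i\mu_i\theta_{i+2}q_{i+1}^2\ge-\mu_i\eta^2\sqrt{b_ib_{i+2}} .$$

Since $\sqrt{b_ib_j}\le\frac78b_i+\frac27b_j$, we obtain for all $j>i$

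$$\begin{aligned}-\langle g_i-g_j,v_i-v_j\rangle&\ge\eta^2\big(\mu_i'b_i+\mu_j'b_j-\mu_i\sqrt{b_ib_j}\big)\\&\ge\frac{\eta^2}{50}(b_i+b_j)\ge\|g_i-g_j\|^2 .\end{aligned}$$

Thus the assignment $0\mapsto0$, $v_i\mapsto v_i+g_i$ is nonexpansive. By Lemma 2.3 it extends to a nonexpansive mapping $V$ of $\ell^2$. Define

$$T_0(u,v):=\big(\min\{u+\eta,c_\infty+2\},Vv\big),\qquad C:=\{x:\langle x_1,x-x_1\rangle\ge0\},\qquad T:=P_CT_0|_C .$$

Then $T$ is nonexpansive, $x_1=P_C(0)$, and $T_0w_i=w_i+r_i$.

**Step 4:** Verification. The sequence $\{\langle x_1,x_i\rangle\}_{i\ge1}$ is nondecreasing, so $w_i\in C$. Also $\langle x_1,r_i\rangle\ge c_1\eta-\|g_i\|>0$, so $w_i+r_i\in C$. At $w_i$ the algorithm therefore produces $y_i=z_i=w_i$ and $n_i=(1-\beta)r_i$.

By (4.9), $x_{i+1}$ lies on the boundary of $B_i$. Moreover

$$x_{i+1}=\frac{\mu_i'}{\mu_i}x_i+\frac{1}{\mu_iM_i}r_i .$$

By (P) and induction, $\{x_i\}$ is the sequence generated by Algorithm 3.1. It converges to $(c_\infty,0)$.

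All points $(u,0)$ with $u\ge c_2$ belong to $C$. Hence $T$ fixes $(c_\infty+2,0)$, while $T(c_\infty,0)=(c_\infty+\eta,0)$. So $\Psi\neq\emptyset$ and the limit is not in $\Psi$. □

Call the pair $(\{\alpha_i\},\{\theta_i\})$ *reliable* if the following holds for every $m\ge0$. Algorithm 3.1 with parameters $\alpha_{i+m},\theta_{i+m}$ converges strongly to $P_\Psi(x_0)$ for every $x_0$ and every problem, in any Hilbert space, with $F$ monotone and $L$-Lipschitz continuous, the $T_j$ nonexpansive, and $\Psi\ne\emptyset$.

**Theorem 4.1** *Let $\beta_i\equiv\beta\in[0,1)$, $\alpha_i\in(0,1]$ and $\theta_i\ge0$.*

(i) *If $\sup\theta_i<1$, the pair is reliable if and only if $\sum\alpha_i^2=\infty$.*

(ii) *Let $\alpha_i=i^{-a}$ and $\theta_i=1-ci^{-b}$, where $a,b\ge0$ and $0<c\le1$. The pair is reliable if and only if*

$$a\le\min\Big\{\frac12+b,\;1\Big\}.$$

(iii) *Let $\theta_i\ge1$ be nondecreasing, and let $\alpha_i/(1+\theta_i)^2$ be nonincreasing, with a bounded ratio of each term to the next. The pair is reliable if and only if $\sum\alpha_i/\theta_i^2=\infty$. For $\alpha_i=i^{-a}$ and $\theta_i=ci^b$, with $a,b\ge0$ and $c\ge1$, this means $a+2b\le1$.*

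*Proof* Sufficiency in the three cases follows from $(C_0)$, $(C_1)$ and $(C_2)$, respectively, applied to the shifted sequences. In case (ii), the terms of the series in $(C_1)$ are of order $\min\{i^{2b-2a},i^{-a}\}$. It remains to prove necessity.

(i) Let $\theta:=\sup\theta_i$ and $\sum\alpha_i^2<\infty$. After dropping initial terms, define $p_i=\frac{1+\theta}2p_{i-1}+\alpha_i$. Then

$$\Big(\sum p_i^2\Big)^{1/2}\le\frac2{1-\theta}\Big(\sum\alpha_i^2\Big)^{1/2}.$$

If enough terms have been dropped, the right side is at most $\varepsilon(1-\theta)/2$. Then (4.1) holds for every $N$, and Example 4.1 shows that the pair is not reliable.

(ii) If $a>1$, Example 4.2 applies. Let $\frac12+b<a\le1$, so that $b<\frac12$ and $a>2b$. Put

$$p_i:=\frac{4\alpha_i}{1-\theta_i}=\frac4c\,i^{b-a}.$$

Then $\sum p_i^2<\infty$ and $(p_{i-1}+p_{i-2})/(1-\theta_i)\to0$. For large $i$ we also have $p_{i-1}/p_i=1+O(1/i)\le1+(1-\theta_i)/4$. Consequently

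$$\frac{1+\theta_i}2p_{i-1}+\alpha_i\le\Big(1-\frac{1-\theta_i}4\Big)p_i+\alpha_i=p_i .$$

Thus (4.1) holds for every $N$ once enough initial terms are dropped, and Example 4.1 applies.

(iii) If the series converges, Example 4.2 applies. □

**Remark 4.2** In both examples the projections onto $C$ act trivially after $x_1$ has been chosen. With $C=\mathbb H$ (and $T=T_0$ in Example 4.2), the same orbits are therefore orbits of the original iteration (1.2)–(1.3), started from $x_0,x_1$ with $\theta_1=0$.

Two matters are not settled here. We do not claim that $(C_1)$ is necessary for arbitrary irregular parameter sequences. Nor do we claim that $(C_1)$ or $(C_2)$ suffices for the half-space step (1.2) when $C\ne\mathbb H$.
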